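# No Regret Learning in Oligopolies: Edgeworth between Cournot and Bertrand

Claude

*Autonomous unpublished manuscript*

## Abstract

Edgeworth's model of price competition with limited capacity connects the two classical theories of oligopoly. Small capacities give Cournot's market-clearing price, and large capacities give Bertrand's competitive price. In between there is no pure equilibrium and best responses cycle. The standard prediction is then a mixed Nash equilibrium, and it is unclear why adaptive firms should ever reach it.

We show that two firms with no swap regret always do. For every concave demand curve and every common capacity, the Edgeworth duopoly has exactly one correlated equilibrium. In the mixed range, average swap regret $\varepsilon$ puts the joint distribution of prices within $O(\sqrt\varepsilon)$ of it, and this rate is optimal. The result comes from an identity that also covers asymmetric firms facing inelastic demand, Varian's duopoly model of sales, and two-player all-pay contests. Its limits are real: profits above the Nash level become sustainable under external regret, with a third firm, or with unequal capacities and linear demand.

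## 1 Introduction

Nadav and Piliouras [19] asked which predictions of oligopoly theory survive when equilibrium is replaced by the assumption that firms have no regret. They found that in a linear Cournot market, vanishing external regret forces the Nash price, while in a Bertrand market it permits positive profits. The stronger requirement of no swap regret, whose limit points are correlated equilibria, gives the Nash outcome in both models [16, 27, 12]. Recent work treats discrete prices and rates of convergence [17, 11]. Vanishing swap regret has also been proposed as a test that a pricing algorithm is not colluding [9].

In all of these convergence results the outcome is a single market price. Between the two models lies that of Edgeworth [6], where firms set prices but cannot sell more than their capacity. A firm can undercut its rival, or charge more and serve the customers its rival turns away. Over a wide range of capacities the only equilibrium is mixed [15, 13]. The same tension drives the standard theories of sales and price dispersion [25, 4, 20] and of pay-as-bid electricity auctions [7].

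The evidence on learning such equilibria has been largely negative. Myopic adjustment produces Edgeworth's price cycles [6, 3]. Dispersed-price equilibria can be unstable under standard dynamics [10, 14], and laboratory prices cycle as well [5]. The usual argument for Bertrand competition removes the highest price in use, so it cannot identify a distribution on an interval of prices that are all best responses.

The closest positive result is due to Pavlov [22]. He showed that in the two-bidder all-pay auction without a reserve price, every correlated equilibrium gives the Nash payoffs. There the gain from winning is a constant, which makes the game strategically zero-sum in the sense of [18]. In a price game the gain from undercutting grows with the price, and this structure is lost.

### 1.1 Our results

We first study *monotone duopolies*, where each firm's profit increases with its own price except for a drop when it passes its rival's price. The firms may be asymmetric.

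1. If neither firm regrets not having imposed a cap or a floor on its own prices, then average profits converge to the Nash profits (Theorem 3.2).
2. Under strict monotonicity the Nash equilibrium is the only correlated equilibrium. Every history with no swap regret converges to it, so the two firms' prices become statistically independent (Theorem 3.3).
3. The same holds in the Edgeworth duopoly for every concave demand curve and every common capacity (Theorem 4.2).

Caps have been used before as test deviations in auctions and price competition [1, 11]. The new ingredient is an exact identity linking the two firms' cap and floor regrets, obtained by differentiating the *product* of their gains from deviating.

We then show that the Edgeworth result fails when its hypotheses are relaxed.

1. External regret permits profits above the Nash level throughout the mixed range (Theorem 5.1).
2. With three or more identical firms, so does swap regret (Theorem 5.2). A swap-regret test thus certifies Nash pricing for two such firms, but not for three.
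3. With linear demand, for every capacity ratio other than one there are duopolies with a correlated equilibrium that benefits both firms (Theorem 5.3).

| | Linear Cournot | Bertrand | Edgeworth, mixed range |
|---|---|---|---|
| No external regret, two firms | Nash price [19] | Higher profits possible [19] | **Higher profits possible** |
| No swap regret, two firms | Nash [16] | Nash [27, 12] | **Nash** |
| No swap regret, more firms | Nash [16] | Nash profits [12] | **Higher profits possible** |

Table 1: Identical firms. Bold entries are proved here.

## 2 Preliminaries

### 2.1 Models of Oligopoly

**Definition 2.1.** *In an* Edgeworth oligopoly*, firm $i$ produces at zero cost up to a capacity $k_i>0$ and chooses a price in $[0,1]$. Demand $D:[0,1]\to\mathbb R^+$ is concave, nonincreasing and Lipschitz, with $D(0)>0$. A firm charging $p$ sells*
$$\min\Big\{k_i,\ \frac{k_i}{K_=}\,(D(p)-K_<)^+\Big\},$$
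*where $K_<$ and $K_=$ are the total capacities offered below $p$ and at $p$.*

This is the efficient rationing rule of [15, 13]. Linear and inelastic demand are both allowed.

In two-firm games, $j$ denotes the rival of $i$, and a firm's own price is the first argument of its utility.

**Definition 2.2.** *A* monotone duopoly *has prices in $[0,b]$ and utilities*
$$u_i(p_i,p_j)=\begin{cases}L_i(p_i)&p_i<p_j,\\ H_i(p_i)+\rho_i(p_i)\Delta_i(p_i)&p_i=p_j,\\ H_i(p_i)&p_i>p_j,\end{cases}$$
*where $\Delta_i=L_i-H_i\ge0$ and the tie shares $\rho_i\ge 0$ sum to one. We require that:*

- *$L_i$ and $H_i$ are Lipschitz, with $L_i'>0$ and $H_i'\ge0$ almost everywhere;*
- *$H_i(b)<L_i(b)$ for both firms, and $L_i(0)<H_i(b)$ for at least one.*

*The game is* strict *if both $H_i'$ are positive a.e. It is* regular *if, for some $c>0$, all four derivatives are at least $c(b-y)$ at a.e. price $y$.*

For example, $L_i(p)=\ell_ip$ and $H_i(p)=h_ip$ with $0<h_i<\ell_i$ is regular. This covers the two-seller models of [25, 4, 20], and Edgeworth competition with unit inelastic demand and any capacities $k_1,k_2<1<k_1+k_2$. Reading $b-p$ as a bid gives two-player all-pay contests with bid-dependent prizes [24].

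The Nash equilibrium is standard (see [15, 20, 24]). Let $a\in(0,b)$ be the largest price at which $L_i(a)\le H_i(b)$ for some $i$, and put $V_i=L_i(a)$. Name the firms so that
$$V_1=H_1(b),\qquad \eta:=V_2-H_2(b)\ge0 .$$
In a strict game, $\Delta_i>0$ on $[a,b]$. Define distribution functions supported on $[a,b]$ by
$$F_j(y)=\frac{L_i(y)-V_i}{\Delta_i(y)}\quad(a\le y<b),\qquad F_j(b)=1. \tag{1}$$
They are increasing because $F_j/(1-F_j)=(L_i-V_i)/(V_i-H_i)$. The only possible atom is that of $F_1$ at $b$. Against $F_j$, firm $i$ earns $V_i$ at $F_i$-almost every price and no more at any other. Hence $F_1\otimes F_2$ is a Nash equilibrium.

### 2.2 Regret Minimization

**Definition 2.3.** *Let $\mu$ be a distribution over price profiles. The regret of firm $i$ for a measurable map $\phi$ from prices to prices is*
$$E_\mu\big[u_i(\phi(p_i),p_{-i})-u_i(p_i,p_{-i})\big].$$
*Its* external regret *is the supremum over constant maps, and its* swap regret *is the supremum over all maps. Its* threshold regret *is the supremum over the caps $p\mapsto p\wedge y$ and the floors $p\mapsto p\vee y$.*

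A distribution is a *correlated equilibrium* if no firm has positive swap regret. It is a *coarse correlated equilibrium* if no firm has positive external regret. A history has *no regret* of a given kind if that regret, evaluated at the empirical distribution of the first $T$ days, is at most $o(1)$.

Each duopolist can guarantee this alone. On a grid of $m$ prices, the algorithm of [2] has swap regret $O(\sqrt{m\log m/T})$ with high probability against maps into the grid. Other maps add only $O(1/m)$, since $u_i(y,z)\le u_i(y',z)+O(y-y')$ whenever $y'<y$.

We write $W$ for the Wasserstein distance induced by the $\ell_1$ metric. Constants in $O(\cdot)$ depend only on the game.

## 3 Monotone Duopolies

Fix a distribution $\mu$ and let $\bar u_i$ be firm $i$'s expected profit. Its losses from a cap and from a floor at $y$ are
$$C_i(y)=\bar u_i-E\,u_i(p_i\wedge y,p_j),\qquad U_i(y)=\bar u_i-E\,u_i(p_i\vee y,p_j).$$
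Threshold regret at most $\varepsilon$ means $C_i,U_i\ge-\varepsilon$.

**Lemma 3.1.** *For every distribution $\mu$,*
$$\sum_{i=1}^2\int_0^b\big(C_iL_j'+U_iH_j'\big)\,dy=\prod_{i=1}^2\big(\bar u_i-L_i(0)\big)-\prod_{i=1}^2\big(\bar u_i-H_i(b)\big). \tag{2}$$

*Proof.* Fix a profile $(p_1,p_2)$ with profits $u_1,u_2$, and extend $L_i,H_i$ to be constant on each side of $[0,b]$. Firm $i$'s gain from moving to $y$ is
$$g_i(y)=\begin{cases}L_i(y)-u_i&y<p_j,\\ H_i(y)-u_i&y>p_j.\end{cases}$$

We claim that the product $g_1g_2$ has no jumps. If $p_1\ne p_2$, then $g_i$ jumps only at $p_j$, where $g_j$ is continuous and equal to zero. If $p_1=p_2$, the left limit of the product is $(\rho_2\Delta_1)(\rho_1\Delta_2)$ and the right limit is $(-\rho_1\Delta_1)(-\rho_2\Delta_2)$. These are equal.

The product rule therefore gives
$$-\sum_i\int_0^b g_i\,g_j'\,dy=\prod_i\big(u_i-L_i(0)\big)-\prod_i\big(u_i-H_i(b)\big).$$
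Here $g_j'=L_j'$ for $y<p_i$ and $g_j'=H_j'$ for $y>p_i$. Now take expectations. For a.e. $y$,
$$E[g_i(y)\mathbf 1_{y<p_i}]=-C_i(y),\qquad E[g_i(y)\mathbf 1_{y>p_i}]=-U_i(y),$$
which yields the left side of (2). On the right the terms $u_1u_2$ cancel. What remains is affine in $(u_1,u_2)$, so its expectation is the right side of (2). □

**Theorem 3.2.** *In a monotone duopoly, suppose both firms have threshold regret at most $\varepsilon$. Then $\bar u_i\to V_i$ as $\varepsilon\to0$, uniformly in $\mu$. In a regular game, $|\bar u_i-V_i|=O(\sqrt\varepsilon)$.*

*Proof.* Put $e_i=\bar u_i-V_i$. Let $\hat C_i(y)=C_i(y)$ for $y\ge a$, and for $y<a$ let
$$\hat C_i(y)=C_i(y)-\big(\bar u_i-L_i(y)\big)\ \ge\ E\big(L_i(y)-L_i(p_i)\big)^+ . \tag{3}$$
The inequality holds because $u_i(p_i\wedge y,p_j)\le L_i(p_i\wedge y)$. We have
$$\sum_i\int_0^a(\bar u_i-L_i)L_j'\,dy=\prod_i\big(\bar u_i-L_i(0)\big)-e_1e_2,$$
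and the last product in (2) equals $e_1(e_2+\eta)$. Subtracting from (2) gives
$$\sum_i\int_0^b\big(\hat C_iL_j'+U_iH_j'\big)\,dy+\eta\,e_1=0. \tag{4}$$

The weights $L_j',H_j',\eta$ are nonnegative. Each of $\hat C_i$, $U_i$ and $e_1$ is at least $-\varepsilon$. For $e_1$ this is because a floor at $b$ earns firm 1 at least $V_1$. Since $|x|\le x+2\varepsilon$ whenever $x\ge-\varepsilon$, equation (4) implies
$$\sum_i\int_0^b\big(|\hat C_i|L_j'+|U_i|H_j'\big)\,dy=O(\varepsilon). \tag{5}$$

Let $\lambda$ be a Lipschitz constant of $L_i$. For $y\ge a$,
$$\hat C_i(y)\ge\bar u_i-L_i(y)\ge e_i-\lambda(y-a),$$
and for $y<a$,
$$\hat C_i(y)\ge-\varepsilon-\bar u_i+L_i(y)\ge-e_i-\varepsilon-\lambda(a-y).$$
Suppose $|e_i|\ge\varepsilon+2\lambda h$, where $0<h\le\min\{a,(b-a)/2\}$. Then $\hat C_i\ge\lambda h$ on an interval $J$ of length $h$ adjacent to $a$, so (5) gives $h\int_JL_j'=O(\varepsilon)$. For fixed $h$ this is impossible once $\varepsilon$ is small. In a regular game it forces $h^2=O(\varepsilon)$. □

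**Theorem 3.3.** *In a strict monotone duopoly, suppose both firms have swap regret at most $\varepsilon$. Then $W(\mu,F_1\otimes F_2)\to0$ as $\varepsilon\to0$, uniformly in $\mu$. In a regular game this distance is $O(\sqrt\varepsilon)$. In particular, $F_1\otimes F_2$ is the only correlated equilibrium, and the empirical distribution of every history with no swap regret converges to it.*

*Proof.* Call a quantity *small* if it tends to zero with $\varepsilon$, uniformly in $\mu$, and is $O(\sqrt\varepsilon)$ in a regular game. By Theorem 3.2, $e_1$ and $e_2$ are small.

Let $d(y)$ be the least of the four derivatives. The functions $\hat C_i,U_i$ are bounded, so for every $\gamma>0$, (5) gives
$$\int_0^b(|\hat C_i|+|U_i|)\,dy=O\big(\varepsilon/\gamma+\mathrm{Leb}\{d<\gamma\}\big).$$
Taking $\gamma=\sqrt\varepsilon$ shows that this integral is small.

*Marginals.* Let $G_j$ be the distribution function of $p_j$. Since $\{p_i\wedge y,\,p_i\vee y\}=\{p_i,y\}$, we have $C_i(y)+U_i(y)=\bar u_i-E\,u_i(y,p_j)$. By (1), for a.e. $y\in(a,b)$,
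$$\Delta_i(y)\big(F_j(y)-G_j(y)\big)=E\,u_i(y,p_j)-V_i=e_i-\hat C_i(y)-U_i(y). \tag{6}$$
As $\Delta_i$ is bounded away from zero on $[a,b]$, the integral $\int_a^b|F_j-G_j|$ is small.

For prices below $a$, (3) and (5) give $E[\psi(p_i)\mathbf 1_{p_i<a}]=O(\varepsilon)$, where
$$\psi(x)=\int_x^a\big(L_i(y)-L_i(x)\big)L_j'(y)\,dy .$$
This function is positive and decreasing on $[0,a)$. In a regular game it is at least a constant times $(a-x)^2$. Hence $\int_0^aG_i=E(a-p_i)^+$ is small.

*Independence.* Let $G_2(\cdot\mid x)$ be the conditional distribution of $p_2$ given $p_1=x$, and let $\pi(y\mid x)=E[u_1(y,p_2)\mid p_1=x]$. For each $x$ and a.e. $y\in(a,b)$,
$$\pi(y\mid x)-V_1=\Delta_1(y)\big(F_2(y)-G_2(y\mid x)\big).$$
Fix $y$. Consider the map that sends $x$ to $y$ if $\pi(y\mid x)>V_1$, and to $b$ otherwise. Price $b$ always earns firm 1 at least $V_1$, so $E(\pi(y\mid p_1)-V_1)^+\le e_1+\varepsilon$. Using $|z|=2z^+-z$, we get
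$$E\,|\pi(y\mid p_1)-V_1|\le2(e_1+\varepsilon)+|E\,u_1(y,p_2)-V_1| .$$
Integrating over $y$ and applying (6), we find that $E\int_a^b|F_2(y)-G_2(y\mid p_1)|\,dy$ is small.

Finally, coupling one coordinate at a time gives
$$W(\mu,F_1\otimes F_2)\le\int_0^b|F_1-G_1|\,dy+E\int_0^b|F_2(y)-G_2(y\mid p_1)|\,dy,$$
and both terms are small. □

The exponent $1/2$ is optimal in both theorems, for every symmetric regular game. Let both firms independently use (1) with $V+h$ in place of $V$, starting at the price $L^{-1}(V+h)$. This leaves an atom $h/\Delta(b)$ at $b$. No price earns more than $V+h$, and the only shortfall comes from ties at $b$. The swap regret is therefore $\varepsilon=h^2/(2\Delta(b))$, while the excess profit and the distance from equilibrium are both of order $h$.

## 4 Edgeworth Duopolies

Let two firms have the same capacity $k$. The lower-priced and higher-priced firms earn, respectively,
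$$L(p)=p\min\{k,D(p)\},\qquad H(p)=p\min\{k,(D(p)-k)^+\}.$$
A tie pays the average of the two. Put $\Delta=L-H$.

If $k\ge D(0)$, then $H\equiv0$ and we set $b=0$. Otherwise let $b$ maximize $H$. By Lemma A.1, in that case $D(b)>k$, the function $H$ is nonincreasing on $[b,1]$, and for some $c>0$,
$$H'(y)\ge c(b-y)\ \text{ a.e. on }[0,b],\qquad H(b)-H(y)\ge c(y-b)^2\ \text{ on }[b,1]. \tag{7}$$

Let $p^*$ maximize the concave function $L$. Then $p^*>b$ unless $b=1$. Write $P=p_1\wedge p_2$ and $Q=p_1\vee p_2$. Monotonicity fails above $b$, so we first control those prices.

**Lemma 4.1.** *If both firms have threshold regret at most $\varepsilon$, then for every positive $y\in[b,p^*]$,*
$$\Delta(y)^2\Pr(P\ge y)+\Delta(y)\,E\big[(H(y)-H(Q))\mathbf 1_{Q\ge y}\big]\le2\Delta(p^*)\,\varepsilon .$$

*Proof.* Add the two firms' gains from a cap at $y'$, and let $y'\uparrow y$. The limit is zero if $Q<y$, and is $H(y)-H(Q)$ if $P<y\le Q$. If $P\ge y$, it is $2L(y)-L(P)-H(Q)$. With $S(y)=\Pr(P\ge y)$, it follows that
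$$\Delta(y)S(y)+E\big[(H(y)-H(Q))\mathbf 1_{Q\ge y}\big]\le2\varepsilon+E\big[(L(P)-L(y))\mathbf 1_{P\ge y}\big]\le I(y),$$
where $I(y)=2\varepsilon+\int_y^{p^*}SL'$. Both terms on the left are nonnegative, so $\Delta S\le I$. Hence, a.e. on $[b,p^*]$,
$$(I\Delta)'=-\Delta SL'+I\Delta'\ge-IH'\ge0 .$$
Therefore $I(y)\Delta(y)\le I(p^*)\Delta(p^*)=2\varepsilon\Delta(p^*)$. □

**Theorem 4.2.** *An Edgeworth duopoly with equal capacities has exactly one correlated equilibrium, which is its Nash equilibrium. The empirical distribution of every history with no swap regret converges to it. When the equilibrium is mixed, swap regret at most $\varepsilon$ implies Wasserstein distance $O(\sqrt\varepsilon)$.*

*Proof.* Let $\mu$ have swap regret at most $\varepsilon$, and let $\varepsilon\to0$. There are three cases. For $D(p)=1-p$ they are $k\le1/3$, $k\ge1$ and $1/3<k<1$.

**A) The Cournot range: $H(b)=L(b)>0$.** Every price up to $b$ sells $k$ units whatever the rival does, and $(b,b)$ is a Nash equilibrium. A floor at $b$ shows that $kE(b-p_i)^+\le\varepsilon$.

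If $b<1$, then $\Delta>0$ on $(b,p^*]$. Apply Lemma 4.1 at such a $y$, let $\varepsilon\to0$, and then let $y\downarrow b$. This gives $E[(H(b)-H(Q))\mathbf 1_{Q\ge b}]\to0$. By (7), both prices converge to $b$ in probability.

**B) The Bertrand range: $H\equiv0$.** Here $(0,0)$ is a Nash equilibrium. Lemma 4.1 gives $\Pr(P\ge y)\to0$ for every $y>0$, so profits vanish. A constant price $y\in(0,p^*]$ earns firm $i$ at least $L(y)\Pr(p_j>y)$. Hence both prices converge to zero in probability.

**C) The mixed range: $0<H(b)<L(b)$.** On $[0,b]$ we have $L(p)=kp$, so by (7) the game restricted to $[0,b]$ is a regular monotone duopoly. Its equilibrium $F\otimes F$ is also an equilibrium of the full game, since a price above $b$ earns less than $V=H(b)$.

Lemma 4.1 at $y=b$, together with (7), gives
$$\Pr(P\ge b)=O(\varepsilon),\qquad E(Q-b)^+=O(\sqrt\varepsilon).$$
Let $\mu'$ be the law of $(p_1\wedge b,p_2\wedge b)$. Then $W(\mu,\mu')=O(\sqrt\varepsilon)$.

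Outside the event $P\ge b$, this truncation lowers neither firm's profit. Truncating the rival's price cannot raise the profit of any deviation. So $\mu'$ has swap regret $O(\varepsilon)$ in the restricted game, and Theorem 3.3 completes the proof. □

For identical learners, the conclusion extends to day-to-day play. The passage from a product distribution to individual days follows an idea of [21].

**Corollary 4.3.** *In the mixed range, suppose that on day $t$ both firms draw independently from the same distribution function $\sigma^t$. If the swap regret of $\frac1T\sum_{t\le T}\sigma^t\otimes\sigma^t$ vanishes, then for every $\delta>0$ we have $W(\sigma^t,F)<\delta$ on all but $o(T)$ of the first $T$ days.*

*Proof.* Since $F$ is continuous, Theorem 4.2 shows that the time averages of $\sigma^t(y)$ and $\sigma^t(y)^2$ tend to $F(y)$ and $F(y)^2$. Hence the time average of $(\sigma^t(y)-F(y))^2$ tends to zero. Integrate over $y$ and apply the Cauchy–Schwarz and Markov inequalities. □

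## 5 Profits above the Nash Level

We now relax the hypotheses of Theorem 4.2 one at a time. The first construction uses a common random price, a device familiar from Bertrand games and auctions [8, 17].

**Theorem 5.1.** *Throughout the mixed range, the equal-capacity duopoly has a coarse correlated equilibrium in which both firms earn more than $V$.*

*Proof.* Let both firms charge the same price $X$, drawn from $F$. No constant price earns more than $V$. Since $L-\Delta F=V$ on $[a,b]$, each firm earns
$$E[L(X)-\Delta(X)/2]=V+E\big[\Delta(X)(F(X)-\tfrac12)\big].$$
The last term is the covariance of $\Delta(X)$ and $F(X)$. It is positive because $\Delta(p)=p(2k-D(p))$ is strictly increasing on $[a,b]$. □

Next take $n\ge3$ firms of capacity $k$. The highest-priced firm earns $H(p)=p\min\{k,(D(p)-(n-1)k)^+\}$. Let $b$ maximize $H$. The mixed range is $0<H(b)<kb$. Put
$$V=H(b),\qquad a=V/k,\qquad F(y)=\frac{ky-V}{ky-H(y)}\quad(a\le y\le b).$$
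In the symmetric Nash equilibrium [26], each firm draws from $F^{1/(n-1)}$ and earns $V$.

Correlation is known to be useful once three players randomize, both in all-pay auctions [22] and in finite games [23]. Here a simple scheme works for every demand curve.

**Theorem 5.2.** *Let $n\ge3$ and let $k$ be in the mixed range. Draw two prices independently from $F$. Recommend the higher one to a uniformly random firm, and the lower one to all the others. This is a correlated equilibrium in which every firm earns more than $V$. For $D\equiv1$, the ratio of its profit to $V$ tends to $2(n-1)/n$ as $k\uparrow1/(n-1)$.*

*Proof.* Let $z\le b$ be the highest price among a firm's rivals. Since $D(b)>(n-1)k$, the firm earns $ky$ at a price $y<z$, and $H(y)$ at a price $y>z$. If $z$ had law $F$, every $y\in[a,b]$ would earn $V$.

Given the recommendation $x$, the law of $z$ is proportional to $dF$ below $x$ and to $(n-1)\,dF$ above $x$. This measure has total mass $1+(n-2)(1-F(x))$. Against it, price $y$ earns
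$$\begin{cases}V+(n-2)(1-F(x))\,ky&a\le y\le x,\\ (n-1)V-(n-2)F(x)\,H(y)&x\le y\le b.\end{cases}$$
The first expression increases in $y$, and the second decreases by Lemma A.1. So $y=x$ is optimal in $[a,b]$.

After normalization, the profit at $x\in(a,b)$ is a proper weighted average of $V$ and $kx>V$. Prices outside $[a,b]$ earn at most $V$. This proves the first claim.

For $D\equiv1$ we have $H(y)=Vy$ and $1-F(y)=\frac{a(1-y)}{(1-a)y}$, and $a\to0$ in the stated limit. The lower draw has mean $a+\int_a^1(1-F)^2=(2+o(1))a$, and the higher draw has mean $o(1)$. Each firm therefore earns $\frac{n-1}{n}(2+o(1))V$. □

Finally, with unequal capacities and elastic demand, the smaller firm's residual profit $H_2$ can decrease within the equilibrium support. One weight in (4) then turns negative, and uniqueness can fail.

**Theorem 5.3.** *Let $D(p)=1-p$ and $k_2=\theta k_1$, where $0<\theta<1$. For every $k_1>1/(2+\theta)$ sufficiently close to $1/(2+\theta)$, there is a correlated equilibrium in which both firms earn more than in the Nash equilibrium of [13].*

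The proof is in Appendix B. We do not classify all pairs of unequal capacities under elastic demand, and we do not treat proportional rationing.

## References

[1] D. Bergemann, B. Brooks, and S. Morris. Search, information, and prices. *Journal of Political Economy*, 2021.

[2] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 2007.

[3] I. Bos, M. A. Marini, and R. D. Saulle. Myopic oligopoly pricing. MPRA Paper 111176, 2021.

[4] K. Burdett and K. L. Judd. Equilibrium price dispersion. *Econometrica*, 1983.

[5] T. N. Cason, D. Friedman, and E. Hopkins. An experimental investigation of price dispersion and cycles. *Journal of Political Economy*, 2021.

[6] F. Y. Edgeworth. The pure theory of monopoly (1897). In *Papers Relating to Political Economy*, 1925.

[7] N. Fabra, N.-H. von der Fehr, and D. Harbord. Designing electricity auctions. *RAND Journal of Economics*, 2006.

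[8] M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. In *WINE*, 2016.

[9] J. D. Hartline, S. Long, and C. Zhang. Regulation of algorithmic collusion. In *Symposium on Computer Science and Law*, 2024.

[10] E. Hopkins and R. M. Seymour. The stability of price dispersion under seller and consumer learning. *International Economic Review*, 2002.

[11] A. B. Ipsen and S. Skoulakis. Revenue guarantees of no-swap-regret dynamics in first price auctions. arXiv:2606.06085, 2026.

[12] O. Jann and C. Schottmüller. Correlated equilibria in homogeneous good Bertrand competition. *Journal of Mathematical Economics*, 2015.

[13] D. M. Kreps and J. A. Scheinkman. Quantity precommitment and Bertrand competition yield Cournot outcomes. *Bell Journal of Economics*, 1983.

[14] R. Lahkar. The dynamic instability of dispersed price equilibria. *Journal of Economic Theory*, 2011.

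[15] R. Levitan and M. Shubik. Price duopoly and capacity constraints. *International Economic Review*, 1972.

[16] L. Liu. Correlated equilibrium of Cournot oligopoly competition. *Journal of Economic Theory*, 1996.

[17] A. Maiti, J. Liu, K. Jamieson, and L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

[18] H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory*, 1978.

[19] U. Nadav and G. Piliouras. No regret learning in oligopolies: Cournot vs Bertrand. In *SAGT*, 2010.

[20] C. Narasimhan. Competitive promotional strategies. *Journal of Business*, 1988.

[21] R. Paes Leme, G. Piliouras, and J. Schneider. Convergence of no-swap-regret dynamics in self-play. In *NeurIPS*, 2024.

[22] G. Pavlov. Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, 2023.

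[23] K. Rudov, F. Sandomirskiy, and L. Yariv. Extreme equilibria: The benefits of correlation. arXiv:2604.27258, 2026.

[24] R. Siegel. All-pay contests. *Econometrica*, 2009.

[25] H. R. Varian. A model of sales. *American Economic Review*, 1980.

[26] X. Vives. Rationing rules and Bertrand–Edgeworth equilibria in large markets. *Economics Letters*, 1986.

[27] J. Wu. Correlated equilibrium of Bertrand competition. In *WINE*, 2008.

## A Proofs from Section 4

**Lemma A.1.** *Let $n\ge2$ and $D(0)>(n-1)k$, and let $b$ maximize $H(p)=p\min\{k,(D(p)-(n-1)k)^+\}$. Then $D(b)>(n-1)k$, the function $H$ is nonincreasing on $[b,1]$, and (7) holds.*

*Proof.* The first claim holds because $H(b)>0$. Put $h(p)=p(D(p)-(n-1)k)$, so that $H=\min\{kp,h^+\}$. Since $D$ is concave and nonincreasing,
$$h'(x)-h'(y)\ge(y-x)|D'(y)|\qquad(x<y), \tag{8}$$
and the same holds for one-sided derivatives.

Consider $[0,b]$. If $D(b)\ge nk$, then $H(p)=kp$ there. Otherwise $H=h$ near $b$, so $h'(b-)\ge0$, and (8) gives $h'(x)\ge(b-x)|D'(b-)|$. If $D'(b-)=0$, then $D$ is constant on $[0,b]$ and $h'$ is a positive constant. Since $H'\in\{k,h'\}$ a.e., the first part of (7) follows in every case.

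Now suppose $b<1$. For $y>b$ we have $H(y)\le H(b)<ky$, so $H=h^+$ on $[b,1]$ and $h'(b+)\le0$. As $D(b)>(n-1)k$, this forces $D'(b+)<0$. By (8), $h'(y)\le-(y-b)|D'(b+)|$. Integrating, and using $H(b)>0$, gives the remaining claims. □

## B Proofs from Section 5

*Proof of Theorem 5.3.* We build the equilibrium in a limiting case and then perturb it.

**Step 1: relabeling prices.** Let $b=(1-k_2)/2$ and $\delta=k_1-b$. Then $\delta\downarrow0$ as $k_1\downarrow1/(2+\theta)$. Put $a=b^2/k_1\in(b-\delta,b)$ and $V_i=k_ia$. For small $\delta$ and $p\in[a,b]$,
$$L_i(p)=k_ip,\qquad \Delta_1(p)=\Delta_2(p)=\Delta(p):=p(p-b+\delta).$$
Let $F(p)=(k_1p-V_1)/\Delta(p)=1-(b-p)^2/\Delta(p)$. In the Nash equilibrium, firm 2 draws from $F$. Firm 1 draws from $F$ with probability $\theta$ and otherwise charges $b$. Their profits are $V_1$ and $V_2$. Against rival prices in $[a,b]$, a price outside $[a,b]$ earns firm $i$ at most $V_i$.

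Label each price $p\in[a,b]$ by $s=F(p)\in[0,1]$, and put $\kappa(s)=\Delta(a)/\Delta(p)$ and $\tau=b\delta/k_1^2$. We have $\Delta(a)=(b\delta/k_1)^2$ and $\Delta(p)=b\delta-k_1(b-p)+(b-p)^2$. Dividing the latter by $\Delta(p)$ gives $\kappa-\sqrt{(1-s)\kappa}=\tau s$, and so
$$\kappa(s)=\tfrac12(1-s)+\tau s+\tfrac12\sqrt{(1-s)(1-s+4\tau s)} .$$
The function $\kappa$ is decreasing by its definition and concave by this formula. As $\tau\to0$, it tends to $1-s$ uniformly, and $\kappa'\to-1$ uniformly on compact subsets of $[0,1)$.

Represent a firm's belief about its rival's label by a finite measure $\beta$ of total mass $|\beta|$. Beliefs will be atomless, except that firm 2's has an atom at label 1. Define
$$\Gamma(s)=\begin{cases}|\beta|s-\beta[0,s)&\text{for firm 1},\\ \theta|\beta|s-\beta[0,s)&\text{for firm 2}.\end{cases}$$
Label $s$ earns firm $i$ the profit $V_i+\Delta(a)\Gamma(s)/(|\beta|\kappa(s))$. For firm 2 at $s=1$, this is an upper bound. A recommendation is therefore optimal if, for some $\omega\ge0$, the slack
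$$Z(s)=\omega\kappa(s)-\Gamma(s)$$
is nonnegative on $[0,1]$ and vanishes at the recommended label. If $\omega>0$, the recommendation earns more than $V_i$.

**Step 2: the distribution.** Split $[0,1]$ at $0=s_0<s_1<s_2<s_3<s_4=1$ into bands $0,1,2,3$, with lengths $l_0,\dots,l_3$ and $l_0=l_1$. From here on, $i$ and $j$ index bands. Put
$$\gamma=\frac{\theta}{1-\theta},\qquad N=\frac{l_1}{l_2+l_3},\qquad M=3+\frac{1+2/\gamma}{l_2},$$
and define
$$(r_{ij})_{i,j=0}^3=\begin{pmatrix}0&1&-N&-N\\ 1&2&3&2-l_2/l_3\\ 1&M-1&M&M\\ M+2+\frac{l_1+l_2}{l_0}&M+1&M+1&M+2\end{pmatrix}.$$
Add a fifth row, indexed by $*$:
$$r_{*j}=r_{jj}+\sum_{i<j}l_i(r_{ij}-r_{jj})-\gamma\sum_{i>j}l_i(r_{ij}-r_{jj}). \tag{9}$$
As $l_3\to0$ with $l_2$ fixed, its four entries tend to
$$-\gamma(l_1+l_2),\qquad-\gamma-l_0,\qquad3(l_1+l_2)+1+\frac2\gamma-\frac{l_0l_1}{l_2},\qquad-\infty .$$
Choose $l_2$ small, and then $l_3$ small, so that $r_{*0}>r_{*1}>r_{*2}>r_{*3}$. Fix $\zeta>0$ such that $1+\zeta r>0$ for every entry $r$. These choices depend only on $\theta$.

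Give cell $(i,j)$ mass $\theta l_il_j(1+\zeta r_{ij})$, and cell $(*,j)$ mass $(1-\theta)l_j(1+\zeta r_{*j})$. Draw a cell with probability proportional to its mass. In row $i$, firm 1 is recommended a label from a distribution $A_i$ on band $i$. In row $*$, it is recommended label 1. In column $j$, firm 2 is independently recommended a label from a distribution $B_j$ on band $j$. Firm 1's belief then depends only on the row, and firm 2's only on the column.

**Step 3: the limit $\tau=0$.** Take $\kappa(s)=1-s$ and let all $A_i,B_j$ be uniform. We regard rows and columns of $r$ as step functions on the bands.

For row $i\le3$, scale $\beta$ to have density $1+\zeta r_{i\cdot}$, and take $\omega=1+\zeta r_{ii}-|\beta|$. Then $Z(s)=\zeta\int_s^1(r_{ii}-r_{i\cdot})$ and $\omega=Z(0)$. The values of $Z/\zeta$ at the band endpoints are:

| row | $s_0$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ |
|---|---|---|---|---|---|
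| 0 | $0$ | $0$ | $l_1$ | $Nl_3$ | $0$ |
| 1 | $l_0$ | $0$ | $0$ | $l_2$ | $0$ |
| 2 | $l_1+(M-1)l_0$ | $l_1$ | $0$ | $0$ | $0$ |
| 3 | $0$ | $l_1+l_2$ | $l_2$ | $0$ | $0$ |

Thus $Z$ vanishes on band $i$ and is positive on the rest of $[s_1,s_3]$. For row $*$, take $\omega=0$. Its entries strictly decrease, so $Z>0$ on $(0,1)$, while $Z(1)=0$.

For column $j$, scale $\beta$ to have density $\theta(1+\zeta r_{\cdot j})$. By (9),
$$|\beta|=1+\zeta r_{jj}+\zeta\sum_{i<j}l_i(r_{ij}-r_{jj}).$$
Taking $\omega=\theta\zeta\sum_{i<j}l_i(r_{jj}-r_{ij})$ gives $Z(s)=\theta\zeta\int_{s_j}^s(r_{\cdot j}-r_{jj})$. In each column of the $4\times4$ matrix, the entries above the diagonal are smaller than the diagonal entry, and those below are larger. So $Z$ vanishes on band $j$ and is positive on the rest of $[0,1]$.

We have $\omega>0$ in rows 1, 2 and columns 1, 2, 3, and $\omega=0$ otherwise.

**Step 4: small $\tau>0$.** For each row or column with index $i\le3$, we require
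$$\Gamma(s_i)\kappa(s_{i+1})=\Gamma(s_{i+1})\kappa(s_i). \tag{10}$$
This equation is linear in the cell masses and holds at $\tau=0$. It can be restored for small $\tau$ as follows.

- In rows 0 and 3 it reads $\Gamma(s_1)=0$ and $\Gamma(s_3)=0$, respectively. These already hold.
- In row $i\in\{1,2\}$, the coefficient of the mass of cell $(i,3)$ tends to $-l_i\ne0$. Change that mass by $o(1)$.
- In column $j$, the coefficient of the mass of cell $(*,j)$ tends to $-\theta l_j\ne0$. After fixing the rows, change that mass by $o(1)$.

Set $\omega=\Gamma(s_i)/\kappa(s_i)$, and keep $\omega=0$ in row $*$. The values of $\omega$ that were zero remain zero. The others converge to their positive values from Step 3.

On band $i$, let $B_i$ be proportional to $d(|\beta|s-\omega\kappa(s))$, using the $|\beta|$ and $\omega$ of row $i$. On band $j$, let $A_j$ be proportional to $d(\theta|\beta|s-\omega\kappa(s))$, using those of column $j$. These are positive atomless measures, since $\kappa$ is continuous and decreasing. By (10), each $Z$ vanishes on its own band, and row $*$ still has $Z(1)=0$. The distributions $B_0$ and $B_3$ remain uniform.

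As $\tau\to0$, each $Z$ converges uniformly to its piecewise linear counterpart in Step 3. Its one-sided derivatives converge uniformly on compact subsets of $[0,1)$. Consider $[0,1]$ for a column and $[s_1,s_3]$ for a row. On this interval the limit is positive away from the recommended band, and it leaves that band with nonzero slope. Hence $Z\ge0$ on the interval for small $\tau$.

It remains to check the rows on bands 0 and 3. There $\Gamma$ is affine, so $Z$ is concave. It is nonnegative at $s_1$ and $s_3$, and it equals $\omega\kappa\ge0$ at $0$ and $1$. So $Z\ge0$ on these bands too.

The distribution is therefore a correlated equilibrium. Each firm receives a recommendation with $\omega>0$ with positive probability, so both earn more than their Nash profits. □
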